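# Gradient measurements improve variational convergence throughout gapped phases: tight query bounds

Claude

*Autonomous unpublished manuscript*

In the black-box model of Harrow and Napp, we determine up to constant factors how many energy measurements a variational algorithm needs to reach error $\epsilon$ on $n$ qubits. For their non-interacting Hamiltonians, we raise the lower bound near the optimum from $\Omega(n^3/\epsilon^2)$ to the optimal $\Omega(n^4/\epsilon^2)$. When arbitrary states may be queried, the cost is $\Theta(n^3/\epsilon)$, still a factor $n$ above the cost with gradient measurements. We then prove a separation around every bounded-degree local Hamiltonian with a unique ground state and a stable gap, with matching bounds as a function of the energy allowed to the trial states.

***Introduction.***—A variational algorithm [1, 2] searches for a low-energy state of an observable $H$ among trial states

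$$|\theta\rangle=e^{-iA_p\theta_p/2}\cdots e^{-iA_1\theta_1/2}|\Psi\rangle .$$

Its classical controller sees the objective $f(\theta)=\langle\theta|H|\theta\rangle$ only through random measurement outcomes. A *zeroth-order* algorithm measures $f$ itself, and a *first-order* algorithm may also measure components of $\nabla f$.

Harrow and Napp [3] showed that the second kind can be faster. They constructed a family $\mathcal H_n^\epsilon$ of non-interacting Hamiltonians on which $\Theta(n^2/\epsilon)$ gradient measurements are necessary and sufficient for error $\epsilon$. On this family, a zeroth-order algorithm whose trial states have excess energy at most $100\epsilon$ needs $\Omega(n^3/\epsilon^2)$ measurements.

Their theorem leaves three questions. What is the true zeroth-order cost? Does an advantage remain when trial states may be far from the optimum, where parameter-shift rules [4, 5] express gradients through energies? And does the advantage survive interactions?

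We answer all three within their model. Let $\Delta$ be the excess energy allowed to a trial state. On $\mathcal H_n^\epsilon$ the zeroth-order cost is

$$\Theta\!\left(\frac{n^4}{\epsilon\,\min\{n,\ \Delta+\epsilon\}}\right). \tag{1}$$

Gradient measurements therefore save a factor $\Theta(n^2/\epsilon)$ near the optimum, and a factor $\Theta(n)$ when there is no restriction.

Next, take any bounded-degree local Hamiltonian with a unique ground state and a gap that is stable under small changes of the couplings. Let each coupling be uncertain on the scale $\sqrt{\epsilon/n}$, as in [3]. For $\Delta\ge\epsilon$, the costs with zeroth-order queries and with queries of any order $k\ge1$ are

$$T_0=\Theta\!\left(\frac{n^3}{\epsilon}\left[1+\frac{F+\sqrt{n\epsilon}}{\Delta}\right]\right),\qquad T_k=\Theta\!\left(\frac{n^2}{\epsilon}\right). \tag{2}$$

Here $F$ measures the failure of the ground state to minimize all Pauli terms at once. Up to constants, it is the only property of the Hamiltonian that affects the separation.

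***Prior work.***—The model and the family $\mathcal H_n^\epsilon$ are from [3], and we know of no later improvement of the bounds proved there. The preprint of [3] lists $\min\{O(n^7/\epsilon^4),\widetilde O(n^{34}/\epsilon^2)\}$ as its zeroth-order upper bound. For unrestricted trial states its lower bound is $\Omega(n^2/\epsilon)$, which gives no separation. Harrow and Napp suggested that disordered phases might behave like their example, and Eq. (2) proves a version of that suggestion. Other shot lower bounds concern the training of parameterized circuits [6], continuous bandits [7], or a single gate [8].

The closest classical work is that of Shamir [9]. He showed that derivative-free convex optimization needs a number of queries quadratic in the dimension, and that distant queries help for quadratic objectives. Our Lemma 1 is the coordinate-by-coordinate argument that he used, which goes back to Assouad [10]. Our zeroth-order algorithms use simultaneous random perturbations, due to Spall [11].

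For interacting systems we also use the double-commutator sum rule [12], the uncertainty relation for anticommuting observables [13], commutator constraints from Hamiltonian learning [14], and the random product states of classical shadows [15]. The new steps are a hard subfamily near every stably gapped Hamiltonian, a bound on its signal in terms of measurement noise, and a reduction of optimization to estimating one gradient.

***Black-box model.***—Write $H=\sum_Px_PP$ as a real combination of Pauli strings, and let $E=\sum_P|x_P|$. A query specifies an ansatz (a starting state and generators) and a point $\theta$. Both may be chosen adaptively. A zeroth-order query returns a $\pm E$-valued random variable with mean $f(\theta)$. As in [3], the oracle does not report which term it sampled.

A query of order $k$ also specifies indices $j_1\le\dots\le j_k$ and estimates

$$\partial_{j_1}\cdots\partial_{j_k}f=\langle\theta|\tfrac i2[\tilde A_{j_1},\dots\tfrac i2[\tilde A_{j_k},H]\dots]|\theta\rangle ,$$

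where $\tilde A_j$ is $A_j$ conjugated by the later pulses. The oracle expands $H$ and the generators in Pauli strings. It discards the terms that vanish because supports and light cones fail to overlap. It returns a $\pm\Gamma$-valued unbiased estimate, where $\Gamma$ is the sum of the absolute values of the remaining coefficients.

An algorithm is promised that $H$ lies in a family $\mathcal H$, and it outputs a description of a state $\phi$. Its error is

$$\sup_{H\in\mathcal H}\mathbb E\,[\langle\phi|H|\phi\rangle-\lambda_{\min}(H)].$$

It is a *$\Delta$-vicinity algorithm* if each queried state has energy at most $\lambda_{\min}(H')+\Delta$ under some $H'\in\mathcal H$. The value $\Delta=\infty$ imposes no restriction. Let $T_k(\mathcal H,\epsilon,\Delta)$ be the least number of queries, of order at most $k$, with which such an algorithm attains error at most $\epsilon$. Only queries are counted.

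The family $\mathcal H_n^\epsilon$ consists of

$$H_v=-\sum_{i=1}^n\left[\sin(\tfrac\pi4+v_i\delta)X_i+\cos(\tfrac\pi4+v_i\delta)Z_i\right],\qquad v\in\{\pm1\}^n,\quad \delta=\sqrt{45\epsilon/n}.$$

For the interacting families, fix a set $\mathcal P$ of non-identity Pauli strings that includes all $3n$ single-qubit ones. Assume that each string acts on at most $d$ qubits and each qubit is acted on by at most $d$ strings. No lattice structure is needed. For $x\in\mathbb R^{\mathcal P}$ put $H(x)=\sum_Px_PP$ and $\lambda(x)=\lambda_{\min}(H(x))$. Given a reference point $x^0$, let

$$\mathcal B(r)=\{x:\|x-x^0\|_\infty\le r\},\qquad \mathcal G(r)=\{H(x):x\in\mathcal B(r)\}.$$

We call $x^0$ *$(\gamma,\rho)$-stable* if, for every $x\in\mathcal B(\rho)$, we have $\|x\|_\infty\le1$ and $H(x)$ has a unique ground state with gap at least $\gamma$. We define

$$\mathcal G^\epsilon=\mathcal G\big(\sqrt{128d\,\epsilon/n}\big),\qquad F=\|x^0\|_1+\lambda(x^0)\in[0,dn].$$

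Weakly interacting spins provide examples. On a graph of maximum degree $d$, the Hamiltonian $g\sum_i|1\rangle\langle1|_i+\sum_{ij}W_{ij}$ has a unique ground state and gap at least $g/2$ whenever every edge term has norm at most $2^{-17}g/d$ [16, Theorem 1].

Stabilizer Hamiltonians have $F=0$. A Hamiltonian with $\Omega(n)$ disjoint pairs of anticommuting terms of constant size has $F=\Theta(n)$.

***Lower bounds.***—Our first theorem strengthens Theorem 1 of [3] by a factor $n$ and extends it to every vicinity.

**Theorem 1** (Lower bound for zeroth-order methods). *For all $n\ge1$, $0<\epsilon<0.01n$ and $\Delta\in[0,\infty]$,*

$$T_0(\mathcal H_n^\epsilon,\epsilon,\Delta)\ \ge\ \frac{n^4}{950\,\epsilon\,\min\{n,\ 4\Delta+90\epsilon\}} .$$

The proof is in Section I of the Supplemental Material. The energy of a trial state depends on $v$ through $v\cdot a$, where $a$ lists the transverse polarizations of the state. Comparing two arbitrary sign vectors, as in [3], gives a relative entropy bound proportional to $n\|a\|_2^2$. We compare $v$ with its $n$ neighbors instead, and the *sum* of these $n$ relative entropies is bounded in proportion to $\|a\|_2^2$. The excess energy of the state controls $\|a\|_2^2$, which never exceeds $n$.

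In the next two theorems, $c_0>0$ and the implicit constants for $\mathcal G^\epsilon$ and $\mathcal G(\rho)$ depend only on $d,\gamma,\rho$.

**Theorem 2** (Lower bounds in a gapped phase). *Let $x^0$ be $(\gamma,\rho)$-stable, $0<\epsilon\le c_0n$ and $\Delta\in[\epsilon,\infty]$. Then*

$$T_0(\mathcal G^\epsilon,\epsilon,\Delta)=\Omega\!\left(\frac{n^3}{\epsilon}\left[1+\frac{F+\sqrt{n\epsilon}}{\Delta}\right]\right),$$

*and $T_k(\mathcal G^\epsilon,\epsilon,\infty)=\Omega(n^2/\epsilon)$ uniformly in $k$.*

Sections II and III contain the proof. On each qubit we hide the sign of a weak field. Its direction is orthogonal both to the ground-state Bloch vector and to the sign pattern of the single-qubit coefficients. The first condition makes the field nearly invisible at low energy. The second keeps the magnitudes $E$ and $\Gamma$ from revealing it. We then show that a state responds to the hidden field only to the extent that nearby Pauli terms fluctuate in it. This limits the information in a query even far from the optimum.

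***Upper bounds.***—All of these bounds are attained. Table I lists the main cases.

| Family | $\Delta$ | Zeroth-order, from [3] | Zeroth-order, this work | Any order $k\ge1$ |
|---|---|---|---|---|
| $\mathcal H_n^\epsilon$ | $100\epsilon$ | $\Omega(n^3/\epsilon^2)$ | $\Theta(n^4/\epsilon^2)$ | $\Theta(n^2/\epsilon)$ [3] |
| $\mathcal H_n^\epsilon$ | $\infty$ | $\Omega(n^2/\epsilon)$ | $\Theta(n^3/\epsilon)$ | $\Theta(n^2/\epsilon)$ [3] |
| $\mathcal G^\epsilon$, $F=\Theta(n)$ | $100\epsilon$ | none | $\Theta(n^4/\epsilon^2)$ | $\Theta(n^2/\epsilon)$ |
| $\mathcal G^\epsilon$, $F=0$ | $100\epsilon$ | none | $\Theta(n^{7/2}/\epsilon^{3/2})$ | $\Theta(n^2/\epsilon)$ |
| $\mathcal G^\epsilon$ or $\mathcal G(\rho)$ | $\infty$ | none | $\Theta(n^3/\epsilon)$ | $\Theta(n^2/\epsilon)$ |

TABLE I. Query cost of reaching error $\epsilon$. No logarithmic factors are hidden. The lower bounds for $\mathcal G(\rho)$ follow from $\mathcal G^\epsilon\subseteq\mathcal G(\rho)$.

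**Theorem 3** (Matching upper bounds).

*(a) Under the hypotheses of Theorem 1,*

$$T_0(\mathcal H_n^\epsilon,\epsilon,\Delta)\le\left\lceil\frac{3n^4}{\epsilon\min\{n,\Delta+\epsilon\}}\right\rceil .$$

*(b) Under the hypotheses of Theorem 2, $T_1(\mathcal G^\epsilon,\epsilon,0)=O(n^2/\epsilon)$ and*

$$T_0(\mathcal G^\epsilon,\epsilon,\Delta)=O\!\left(\frac{n^3}{\epsilon}\left[1+\frac{F+\sqrt{n\epsilon}}{\Delta}\right]\right).$$

*(c) Under the same hypotheses, the $\epsilon$-independent family $\mathcal G(\rho)$ satisfies $T_0(\mathcal G(\rho),\epsilon,\infty)=O(n^3/\epsilon)$ and $T_1(\mathcal G(\rho),\epsilon,\infty)=O(n^2/\epsilon)$.*

The algorithm for (a) tilts all spins in random directions by an angle that the vicinity permits. The algorithms for (b) apply a constant-depth ansatz to the ground state of $H(x^0)$ and estimate the gradient at $\theta=0$. One does so directly, and the other by random perturbations. Each then fits couplings to the estimate and outputs the fitted ground state. The gradient need not determine the couplings, but we show that the directions it misses hardly affect the error. Part (c) queries only product states. Section IV gives the details.

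***Conclusion.***—In this model, gradient measurements save a factor between order $n$ and order $n^2/\epsilon$ around every stably gapped, bounded-degree Hamiltonian with a unique ground state. Higher derivatives save at most a further constant. The factor $n$ for unrestricted queries is consistent with parameter-shift rules. A shifted energy query carries noise from the whole system, whereas a local gradient query carries noise only from one light cone.

Our results concern query cost. For a general gapped phase, we do not claim that the reference state is easy to prepare or that the fitting step is computationally efficient. Gapless systems and degenerate ground spaces remain open.

---

# Supplemental Material

Unmarked vector norms are Euclidean. Relative entropy $D$ is measured in nats. For $v\in\{\pm1\}^n$, the vector $v^i$ is $v$ with entry $i$ negated. We write $P\ni i$ when $P$ acts nontrivially on qubit $i$.

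## I. Proof of Theorem 1

Two $\pm E$-valued distributions with means $g$ and $g'$ satisfy

$$D\le\frac{(g-g')^2}{E^2-g'^2}, \tag{S1}$$

because the right side is their chi-squared divergence.

**Lemma 1.** *Let $H_z=H_*+b\sum_iz_iV_i$ for $z\in[-1,1]^n$, and suppose the promised family contains $H_v$ for all $v\in\{\pm1\}^n$. Let $\pi_{q,v}$ be the law of the answer to query $q$ under $H_v$. Suppose that*

$$\sum_iD(\pi_{q,v}\|\pi_{q,v^i})\le J$$

*for every $v$ and every permitted $q$. Run a $T$-query algorithm on a uniformly random $v$, and let $\hat v$ be the conditional mean of $v$ given the answers and the algorithm's random choices. Then $\mathbb E\|\hat v\|^2\le TJ$, and the error is at least*

$$\mathbb E[\lambda_{\min}(H_{\hat v})-\lambda_{\min}(H_v)].$$

*Proof.* Since $H_z$ is affine in $z$, the output satisfies

$$\mathbb E\langle\phi|H_v|\phi\rangle=\mathbb E\langle\phi|H_{\hat v}|\phi\rangle\ge\mathbb E\lambda_{\min}(H_{\hat v}).$$

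This gives the second claim.

For the first, fix the algorithm's random choices and let $\Pi_v$ be the law of the sequence of answers. The chain rule writes each $D(\Pi_v\|\Pi_{v^i})$ as an expected sum of single-query divergences. For every $i$ the expectation is under the same law $\Pi_v$. Hence $\sum_iD(\Pi_v\|\Pi_{v^i})\le TJ$.

By Jensen's inequality, conditioning also on the entries of $v$ other than $v_i$ can only increase the mean square of the conditional mean of $v_i$. Fix those entries, and let $\Pi_\pm$ be the two possible laws. The mean square is then

$$\sum_y\frac{(\Pi_+(y)-\Pi_-(y))^2}{2(\Pi_+(y)+\Pi_-(y))}\le\sum_y\left(\sqrt{\Pi_+(y)}-\sqrt{\Pi_-(y)}\right)^2\le D(\Pi_\pm\|\Pi_\mp).$$

Average and sum over $i$. ∎

Now let $\delta^2=45\epsilon/n<0.45$. Then $\delta<\pi/4$, $\cos2\delta>1/5$ and $\sin^2\delta\ge0.85\,\delta^2$. The family $\mathcal H_n^\epsilon$ has the form in Lemma 1 with

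$$H_*=-\cos\delta\sum_i\frac{X_i+Z_i}{\sqrt2},\qquad V_i=\frac{Z_i-X_i}{\sqrt2},\qquad b=\sin\delta .$$

Every member has $E=\sqrt2\,n\cos\delta$ and operator norm $n$. So $E^2-f^2\ge n^2\cos2\delta>n^2/5$ in every state.

For a queried state put $a_i=\langle V_i\rangle$. Negating $v_i$ changes the mean answer by $\pm2ba_i$, so (S1) gives

$$\sum_iD(\pi_{q,v}\|\pi_{q,v^i})\le\frac{20\delta^2\|a\|^2}{n^2}=\frac{900\,\epsilon\|a\|^2}{n^3}.$$

Always $\|a\|^2\le n$. Suppose the state has excess energy at most $\Delta$ under $H_{v'}$. Let $\vec r_i$ be its Bloch vectors, and let $\vec n_i$ be the unit Bloch vectors of the ground state of $H_{v'}$. Then

$$\Delta\ge\sum_i(1-\vec r_i\cdot\vec n_i)\ge\tfrac12\sum_i\|\vec r_i-\vec n_i\|^2\ge\tfrac12\|a+bv'\|^2 .$$

Thus $\|a\|^2\le4\Delta+2nb^2\le4\Delta+90\epsilon$, and we may take

$$J=900\,\epsilon\min\{n,4\Delta+90\epsilon\}/n^3 .$$

Finally,

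$$\lambda_{\min}(H_z)=-\sum_i\sqrt{1-b^2(1-z_i^2)}\ge-n+\tfrac12b^2(n-\|z\|^2),$$

while $\lambda_{\min}(H_v)=-n$ and $nb^2/2\ge19\epsilon$. By Lemma 1, error at most $\epsilon$ forces $TJ\ge\mathbb E\|\hat v\|^2\ge18n/19$. This proves Theorem 1. ∎

## II. Response of a gapped ground state

For the interacting families, $x^0$ is $(\gamma,\rho)$-stable and $\delta=\sqrt{128d\,\epsilon/n}$. Constants depend only on $d,\gamma,\rho$, and the constant $C$ may change between lines. By choosing $c_0$ small, we may assume that $\delta$ is below any such positive constant. In particular $\delta\le\rho/2$. Note that $|\mathcal P|\le dn$.

For $x\in\mathcal B(\rho)$, let $\psi_x$ be the ground state and $\langle\cdot\rangle_x$ the expectation in it. Let $R_x$ be the inverse of $H(x)-\lambda(x)$ on $\psi_x^\perp$, extended by zero. For Hermitian $B$ define

$$\chi_x(B)=\langle BR_xB\rangle_x,\qquad \mu_x(B)=\langle B(H(x)-\lambda(x))B\rangle_x=\tfrac12\langle[B,[H(x),B]]\rangle_x .$$

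Expanding in eigenvectors of $H(x)$ gives

$$\chi_x(B)\le\frac{\mu_x(B)}{\gamma^2},\qquad \mathrm{Var}_x(B)\le\frac{\mu_x(B)}{\gamma},\qquad \mathrm{Var}_x(B)^2\le\chi_x(B)\,\mu_x(B), \tag{S2}$$

the last by Cauchy–Schwarz.

For a state $\psi$, let $m(\psi)=(\langle\psi|P|\psi\rangle)_{P\in\mathcal P}$. Nondegenerate perturbation theory gives $\nabla\lambda(x)=m(\psi_x)$ and

$$y^\top\nabla^2\lambda(x)\,y=-2\chi_x(H(y)),\qquad \frac{d}{dt}\langle B\rangle_{x+ty}\Big|_{t=0}=-2\,\mathrm{Re}\langle BR_xH(y)\rangle_x . \tag{S3}$$

**Lemma 2.** *There is a constant $L$ such that $\nabla\lambda$ is $L$-Lipschitz on $\mathcal B(\rho)$. Moreover, for every $x\in\mathcal B(\rho/2)$ and every state $\psi$,*

$$\|m(\psi)-m(\psi_x)\|^2\le C\,[\langle\psi|H(x)|\psi\rangle-\lambda(x)]. \tag{S4}$$

*Proof.* We have

$$\mu_x(H(y))=\tfrac12\sum_{P,Q,S\in\mathcal P}y_Px_Qy_S\langle[P,[Q,S]]\rangle_x .$$

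A term vanishes unless $Q$ overlaps $S$ and $P$ overlaps $Q$ or $S$. So each $P$, and each $S$, occurs in $O(1)$ nonzero terms. Using $|x_Q|\le1$ and $2|y_Py_S|\le y_P^2+y_S^2$, we get $\mu_x(H(y))\le C\|y\|^2$. The Lipschitz claim follows from (S2) and (S3). In particular, for $x,x'\in\mathcal B(\rho)$,

$$\lambda(x')\ge\lambda(x)+m(\psi_x)\cdot(x'-x)-\tfrac L2\|x'-x\|^2 . \tag{S5}$$

Put $z=m(\psi)-m(\psi_x)$ and $t=\min\{\rho/4,1/L\}$. Since $\|z\|_\infty\le2$, the point $x-tz$ lies in $\mathcal B(\rho)$. The variational principle and (S5) give

$$\langle\psi|H(x)|\psi\rangle-t\,z\cdot m(\psi)\ge\lambda(x-tz)\ge\lambda(x)-t\,z\cdot m(\psi_x)-\tfrac L2t^2\|z\|^2 .$$

The excess energy of $\psi$ is therefore at least $t\|z\|^2/2$. ∎

## III. Proof of Theorem 2

### A. The hard subfamily

For single-qubit $P$, let $\zeta_P$ be the sign of $x_P^0$, taken to be $+1$ at zero, and put $x^*_P=x_P^0+\zeta_P\delta/2$. For all other $P$ put $x_P^*=x_P^0$. Let $H_*=H(x^*)$.

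Let $\vec r_i$ be the Bloch vector of qubit $i$ in $\psi_{x^*}$, and let $\vec\zeta_i=(\zeta_{X_i},\zeta_{Y_i},\zeta_{Z_i})$. Choose a unit vector $\vec u_i\in\mathbb R^3$ orthogonal to both. Define

$$V_i=\vec u_i\cdot(X_i,Y_i,Z_i),\qquad b=\delta/4,\qquad H_z=H(x^z)=H_*+b\sum_iz_iV_i .$$

Then $V_i^2=I$, $\langle V_i\rangle_{x^*}=0$ and $nb^2=8d\epsilon$. For $z\in[-1,1]^n$ we have $x^z\in\mathcal B(\delta)$, together with two properties.

**(P1)** $|x_P^z|\ge|x^*_P|/2$ for all $P$. For single-qubit $P$, the coefficient $x_P^z$ has sign $\zeta_P$ and magnitude at least $\delta/4$.

**(P2)** The sum $|x^z_{X_i}|+|x^z_{Y_i}|+|x^z_{Z_i}|$ does not depend on $z$. Indeed, by (P1) it differs from its value at $z=0$ by $bz_i\,\vec\zeta_i\cdot\vec u_i=0$.

Since $V_i^2=I$, every $x\in\mathcal B(\rho)$ satisfies

$$\mu_x(V_i)=\langle V_iH(x)V_i-H(x)\rangle_x\le2\sum_{P\ni i}|x_P|\le2d. \tag{S6}$$

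At $x^*$ the variance of $V_i$ is $1$, so (S2) and (S6) yield

$$\sum_{P\ni i}|x_P^*|\ge\frac\gamma2,\qquad E_*:=\|x^*\|_1\ge\frac{\gamma n}{2d}. \tag{S7}$$

**Lemma 3.** *For uniform $v\in\{\pm1\}^n$, we have $\mathbb E\lambda(x^v)\le\lambda(x^*)-2\epsilon$.*

*Proof.* Let $\ell(y)=\lambda_{\min}(H_*+\sum_iy_iV_i)$ for $\|y\|_\infty\le b$. The map from $y$ to the coefficient vector is an isometry, so $\nabla\ell$ is $L$-Lipschitz. Also $\partial_i\ell=\langle V_i\rangle$, so $\nabla\ell(0)=0$. By (S2), (S3) and (S6),

$$-\partial_i^2\ell=2\chi(V_i)\ge\frac{(1-(\partial_i\ell)^2)^2}{d}\ge\frac{1-2(\partial_i\ell)^2}{d}.$$

Fix $t\in[0,b]$. Let $y^{i,s}$ be $tv$ with entry $i$ replaced by $s\in[-t,t]$. Then

$$|\partial_i\ell(y^{i,s})|\le\alpha_i:=|\partial_i\ell(tv)|+2Lt,\qquad \|\alpha\|\le3Lt\sqrt n .$$

Averaging the $i$th summand over $v_i$ first, we obtain

$$\frac{d}{dt}\mathbb E\,\ell(tv)=\sum_i\mathbb E[v_i\partial_i\ell(tv)]=\frac12\sum_i\mathbb E\int_{-t}^t\partial_i^2\ell(y^{i,s})\,ds\le-\frac{tn}{d}(1-18L^2t^2).$$

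We may assume $b\le1/(6L)$, so the right side is at most $-tn/(2d)$. Integrating up to $b$ gives a decrease of at least $nb^2/(4d)=2\epsilon$. ∎

By (S5) and $\langle V_i\rangle_{x^*}=0$, we have $\lambda(x^{\hat v})\ge\lambda(x^*)-\frac L2b^2\|\hat v\|^2$. Lemmas 1 and 3 then bound the error from below by $2\epsilon-\frac L2b^2TJ$. Hence error at most $\epsilon$ requires

$$T\ge\frac{n}{4dLJ} \tag{S8}$$

for any $J$ that satisfies the hypothesis of Lemma 1. It remains to find such values of $J$.

### B. Queries at arbitrary states

**Lemma 4.** *For every Hermitian $\tau$ of trace norm at most $1$, and every qubit $i$,*

$$(\operatorname{tr}\tau V_i)^2\le\frac{36}{\gamma}\sum_{P\ni i}|x_P^*|\,(1-|\operatorname{tr}\tau P|).$$

*Proof.* Call the sum on the right $e_i$. Fix $\sigma\in\{X_i,Y_i,Z_i\}$, and let $u_\sigma,r_\sigma$ be the corresponding components of $\vec u_i,\vec r_i$. Let $w_\sigma$ be the sum of $|x_P^*|$ over the strings $P$ that anticommute with $\sigma$.

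The vectors $\vec u_i$ and $\vec r_i$ are orthogonal and have length at most $1$. Bessel's inequality gives $u_\sigma^2+r_\sigma^2\le1$. By (S2),

$$u_\sigma^2\le1-r_\sigma^2=\mathrm{Var}_{x^*}(\sigma)\le\frac{\langle\sigma H_*\sigma-H_*\rangle_{x^*}}{\gamma}\le\frac{2w_\sigma}{\gamma}.$$

If $P$ anticommutes with $\sigma$, then $\sigma\cos t+P\sin t$ has operator norm $1$ for every $t$. Therefore

$$(\operatorname{tr}\tau\sigma)^2\le1-(\operatorname{tr}\tau P)^2\le2(1-|\operatorname{tr}\tau P|).$$

Multiplying by $|x_P^*|$ and summing gives $w_\sigma(\operatorname{tr}\tau\sigma)^2\le2e_i$. Thus $|u_\sigma\operatorname{tr}\tau\sigma|\le2\sqrt{e_i/\gamma}$. Sum over the three choices of $\sigma$ and square. ∎

Consider a query of any order. Expand its generators in Pauli strings, and move the commutators onto $|\theta\rangle\langle\theta|$ by cyclicity of the trace. The mean and the magnitude of the answer become

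$$\sum_\nu\beta_\nu\sum_{P\in\mathcal S_\nu}x_P\operatorname{tr}(\tau_\nu P)\qquad\text{and}\qquad\sum_\nu\beta_\nu\sum_{P\in\mathcal S_\nu}|x_P| .$$

Here $\nu$ indexes the choices of generator terms, $\beta_\nu>0$, and $\mathcal S_\nu\subseteq\mathcal P$ is the set of strings not discarded. These data and the operators $\tau_\nu$ do not depend on $x$.

Each $\tau_\nu$ is Hermitian with trace norm at most $1$, because $\tau\mapsto\frac i2[\tau,U]$ preserves both properties when $U$ is a Hermitian unitary. Each $\mathcal S_\nu$ is *monotone*: if it contains $P$, it contains every string of $\mathcal P$ whose support includes that of $P$. This holds because enlarging a support cannot remove an overlap. A zeroth-order query has a single $\nu$, with $\tau=|\theta\rangle\langle\theta|$ and $\mathcal S=\mathcal P$.

Fix one pair $(\tau,\mathcal S)$. Let $K$ be the set of qubits whose single-qubit strings lie in $\mathcal S$. For $i\in K$, every $P\ni i$ lies in $\mathcal S$. Put

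$$E_{\mathcal S}=\sum_{P\in\mathcal S}|x_P^v|,\qquad g_v=\sum_{P\in\mathcal S}x_P^v\operatorname{tr}\tau P,\qquad a_i=\operatorname{tr}\tau V_i .$$

By (P2), $E_{\mathcal S}$ does not depend on $v$, so neither does the magnitude of the answer. The sign of the answer is a mixture of $\pm1$ variables with means $g_v/E_{\mathcal S}$. The mixing weights are proportional to $\beta_\nu E_{\mathcal S_\nu}$ and do not depend on $v$. By joint convexity of $D$, it suffices to treat one component.

Negating $v_i$ changes $g_v$ by $\pm2ba_i$ if $i\in K$, and leaves it unchanged otherwise. If $a_i=0$ for all $i\in K$, all the divergences vanish. Otherwise (S1) bounds their sum by

$$\frac{4b^2\sum_{i\in K}a_i^2}{\min_{v'}(E_{\mathcal S}^2-g_{v'}^2)} . \tag{S9}$$

Each string acts on at most $d$ qubits, so (P1) and Lemma 4 give, for every $v'$,

$$E_{\mathcal S}-|g_{v'}|\ge\frac12\sum_{P\in\mathcal S}|x_P^*|(1-|\operatorname{tr}\tau P|)\ge\frac1{2d}\sum_{i\in K}e_i\ge\frac{\gamma}{72d}\sum_{i\in K}a_i^2 .$$

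Since $E_{\mathcal S}^2-g_{v'}^2\ge E_{\mathcal S}(E_{\mathcal S}-|g_{v'}|)$, the quantity (S9) is at most $288d\,b^2/(\gamma E_{\mathcal S})$.

As $K$ is nonempty, (S7) gives $E_{\mathcal S}\ge\gamma/2$. So $J=Cb^2$ is valid for queries of all orders. For zeroth-order queries, $E_{\mathcal S}=E_*\ge\gamma n/(2d)$, and $J=Cb^2/n$ is valid. With $b^2=8d\epsilon/n$, (S8) yields

$$T_k(\mathcal G^\epsilon,\epsilon,\infty)=\Omega(n^2/\epsilon),\qquad T_0(\mathcal G^\epsilon,\epsilon,\infty)=\Omega(n^3/\epsilon). \tag{S10}$$

### C. Zeroth-order queries in a vicinity

If $\Delta>\gamma n/(8d)$, then (S10) already gives the theorem, because $F+\sqrt{n\epsilon}=O(n)$. So assume $\epsilon\le\Delta\le\gamma n/(8d)$.

Let $\psi$ have excess energy at most $\Delta$ under $H(x)$ for some $x\in\mathcal B(\delta)$. Because $\langle V_i\rangle_{x^*}=0$, Lemma 2 bounds the vector $a$ in (S9):

$$\|a\|\le\|m(\psi)-m(\psi_{x^*})\|\le C\sqrt\Delta+2L\delta\sqrt{dn}=O(\sqrt\Delta).$$

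For the denominator, $H(x)$ is traceless, so $\lambda(x)\le0$. For small $\delta$ and every $v'$, it follows that $g_{v'}\le\Delta+2dn\delta\le E_*/2$. Hence

$$E_*^2-g_{v'}^2\ge\tfrac12E_*(E_*+g_{v'})\ge\tfrac12E_*F',\qquad F':=\|x^{v'}\|_1+\lambda(x^{v'}).$$

We bound $F'$ in two ways. First,

$$F'=\sum_P|x_P^{v'}|\left(1+\operatorname{sgn}(x_P^{v'})\langle P\rangle_{x^{v'}}\right)$$

has nonnegative summands. By (P1), the three single-qubit summands on each qubit total at least $(3-\sqrt3)\delta/4$. So $F'\ge n\delta/4$.

Second, $\|\cdot\|_1$ and $\lambda$ are both $1$-Lipschitz in the $1$-norm, and $\|x^{v'}-x^0\|_1\le3n\delta$. So $F'\ge F-6n\delta$. Together these give $F'\ge(F+n\delta)/29$.

We may therefore take

$$J=\frac{Cb^2\Delta}{n(F+n\delta)}.$$

Since $n\delta=\Theta(\sqrt{n\epsilon})$, (S8) gives

$$T_0(\mathcal G^\epsilon,\epsilon,\Delta)=\Omega\!\left(\frac{n^3}{\epsilon}\cdot\frac{F+\sqrt{n\epsilon}}{\Delta}\right).$$

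Combining this with (S10) proves Theorem 2. ∎

## IV. Proof of Theorem 3

### A. The non-interacting family

In this subsection $\delta=\sqrt{45\epsilon/n}$. We use the product ansatz of [3],

$$|\theta\rangle=\prod_je^{-i(\theta_j+\pi/4)Y_j/2}|0\rangle^{\otimes n},\qquad f(\theta)=-\sum_i\cos(\theta_i-\delta v_i).$$

Let $\eta=\min\{\pi/2,\ \delta+\sqrt{2\Delta/n}\}$. Each query is made at $\theta=\eta s$, with a fresh uniform $s\in\{\pm1\}^n$. This state is permitted, since its excess energy under $H_s$ is $n(1-\cos(\eta-\delta))\le\Delta$.

Given $s$, the answer $Y$ has mean $-n\cos\eta\cos\delta-(s\cdot v)\sin\eta\sin\delta$. Therefore $z=-sY/(\sin\eta\sin\delta)$ satisfies

$$\mathbb Ez=v,\qquad \|z\|^2\le\frac{2n^3}{\sin^2\eta\,\sin^2\delta}.$$

Let $\bar z$ be the average over $T$ queries, and output the state with $\theta=\delta\bar z$. The error is at most

$$\frac{\delta^2}2\,\mathbb E\|\bar z-v\|^2\le\frac{n^3}{0.85\,T\sin^2\eta}\le\frac{3n^3}{T\eta^2}.$$

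Since $n\eta^2\ge\min\{n,\Delta+\epsilon\}$, part (a) follows. ∎

### B. One gradient suffices in a gapped phase

Return to $\delta=\sqrt{128d\,\epsilon/n}$. Let $Q_1,\dots,Q_p$ be the Pauli strings proportional to a product of two anticommuting members of $\mathcal P$. Each has bounded weight, and each qubit is acted on by boundedly many of them. Thus $p=O(n)$, and greedy coloring arranges them in $O(1)$ layers with disjoint supports within each layer. Number them layer by layer and set

$$|\theta\rangle=e^{-iQ_p\theta_p/2}\cdots e^{-iQ_1\theta_1/2}|\psi_{x^0}\rangle,\qquad f_y(\theta)=\langle\theta|H(y)|\theta\rangle .$$

All light cones have bounded size, so each first-order query has magnitude $\Gamma_j=O(1)$. For $P\in\mathcal P$, the function $\langle\theta|P|\theta\rangle$ depends on $O(1)$ parameters, and its partial derivatives of every order are bounded by $1$. Each parameter affects $O(1)$ of these functions. Hence, for all $j,y,\theta$,

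$$\sum_l|\partial_j\partial_lf_y(\theta)|\le C\|y\|_\infty . \tag{S11}$$

Define a known linear map $G$ by $Gy=\nabla f_y(0)$, that is,

$$(Gy)_j=\tfrac i2\langle[Q_j,H(y)]\rangle_{x^0}.$$

Since $\psi_{x^0}$ is an eigenvector of $H(x^0)$, we have $Gx^0=0$.

**Lemma 5.** *For $x,x'\in\mathcal B(\delta)$,*

$$\langle H(x)\rangle_{x'}-\lambda(x)\le C\left(\delta\sqrt n\,\|G(x-x')\|+n\delta^3\right).$$

*Proof.* Say that an operator has *strength* $\alpha$ if it is a combination of bounded-weight non-identity Pauli strings, boundedly many per qubit, with coefficients $O(\alpha)$. Such an operator has norm $O(n\alpha)$. A commutator of operators of strengths $\alpha$ and $\alpha'$ has strength $\alpha\alpha'$. By (S2), a Hermitian operator of strength $\alpha$ therefore has $\chi=O(n\alpha^2)$ throughout $\mathcal B(\rho)$.

Put $y=x-x'$ and $W=H(y)$, which has strength $\delta$. We have $\langle H(x)\rangle_{x'}=\lambda(x')+y\cdot\nabla\lambda(x')$. By Taylor's theorem, (S3) and (S2), there is a point $\xi\in\mathcal B(\delta)$ with

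$$\langle H(x)\rangle_{x'}-\lambda(x)=\chi_\xi(W)\le\frac1{2\gamma^2}\langle[W,[H(\xi),W]]\rangle_\xi .$$

Let $B=[W,[H(x^0),W]]$, a Hermitian operator of strength $\delta^2$. The difference $[W,[H(\xi),W]]-B$ has strength $\delta^3$, and hence norm $O(n\delta^3)$.

Next, integrate (S3) along the segment from $x^0$ to $\xi$ and apply Cauchy–Schwarz. With the supremum taken over that segment,

$$|\langle B\rangle_\xi-\langle B\rangle_{x^0}|\le2\sup\sqrt{\chi(B)\,\chi(H(\xi-x^0))}=O(n\delta^3).$$

Finally, the choice of the $Q_j$ gives $i[H(x^0),W]=\sum_jc_jQ_j$ with real $c_j=O(\delta)$. Hence $B=i\sum_jc_j[Q_j,W]$, and

$$\langle B\rangle_{x^0}=2\sum_jc_j(Gy)_j\le C\delta\sqrt n\,\|Gy\| .$$

Combining these estimates proves the lemma. ∎

Let $x\in\mathcal B(\delta)$ be the unknown point. Suppose an estimate $\hat g$ satisfies

$$\mathbb E\|\hat g-Gx\|^2\le\kappa^2n\delta^2 . \tag{S12}$$

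Choose $x'\in\mathcal B(\delta)$ to minimize $\|Gx'-\hat g\|$, and output $\psi_{x'}$. Then $\|G(x-x')\|\le2\|\hat g-Gx\|$. By Lemma 5 the error is at most

$$C(2\kappa+\delta)n\delta^2=128d\,C(2\kappa+\delta)\,\epsilon .$$

Fix the constants $\kappa$ and $c_0$ so that this is at most $\epsilon$. It remains to achieve (S12).

*First-order queries.* Query each component at $\theta=0$ a total of $N$ times and average. The mean squared error is $O(n/N)$, so $N=O(\delta^{-2})$ suffices. The total is $pN=O(n^2/\epsilon)$ queries. All are made at $\psi_{x^0}$, which is permitted for $\Delta=0$.

*Zeroth-order queries.* Let $\eta=c_1\sqrt{\min\{\Delta,n\}/n}$ for a small constant $c_1$. Query $\theta=\eta s$ with uniform $s\in\{\pm1\}^p$. By (S11) and $Gx^0=0$,

$$f_{x^0}(\eta s)-\lambda(x^0)\le Cn\eta^2 . \tag{S13}$$

For small $c_1$ this is at most $\Delta$, so the query is permitted. From the answer $Y$ form

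$$z=\frac{Y-f_{x^0}(\eta s)}{\eta}\,s .$$

Put $h=x-x^0$. Let $\theta^{j,t}$ be $\eta s$ with entry $j$ replaced by $t$. Averaging over $s_j$ first and using (S11),

$$\mathbb Ez_j=\frac{\mathbb E[s_jf_h(\eta s)]}{\eta}=\mathbb E\,\frac1{2\eta}\int_{-\eta}^{\eta}\partial_jf_h(\theta^{j,t})\,dt=(Gx)_j+O(\eta\delta).$$

The squared bias is $O(n\eta^2\delta^2)$, which is at most $\kappa^2n\delta^2/2$ for small $c_1$.

For the variance, evaluate all functions at $\eta s$. We have $E=\|x\|_1\le dn$ and $|f_h|\le dn\delta$. By (S13),

$$E+f_x\le F+2dn\delta+Cn\eta^2 .$$

It follows that

$$\mathbb E[(Y-f_{x^0})^2\mid s]=E^2-f_x^2+f_h^2\le2E(E+f_x)+f_h^2\le Cn(F+n\delta+n\eta^2).$$

The average of $T$ independent copies of $z$ thus has total variance at most $Cn^2(F+n\delta+n\eta^2)/(T\eta^2)$. So (S12) holds with

$$T=O\!\left(\frac{n^2}{\delta^2}\left[1+\frac{F+n\delta}{n\eta^2}\right]\right)=O\!\left(\frac{n^3}{\epsilon}\left[1+\frac{F+\sqrt{n\epsilon}}{\min\{\Delta,n\}}\right]\right).$$

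Since $F+\sqrt{n\epsilon}=O(n)$, replacing $\min\{\Delta,n\}$ by $\Delta$ changes only the constant. This proves part (b). ∎

### C. Uncertainty of constant size

Let $x\in\mathcal B(\rho)$. Given an estimate $\hat x$, let $x'$ be its Euclidean projection onto $\mathcal B(\rho)$, and output $\psi_{x'}$. By (S5), the error is at most $\frac L2\mathbb E\|\hat x-x\|^2$.

Let $\phi$ be a product state whose factors are independent and uniform among the six Pauli eigenstates. For Pauli strings $P,P'$,

$$\mathbb E[\langle P\rangle_\phi\langle P'\rangle_\phi]=3^{-|P|}\,\mathbf 1_{P=P'},$$

where $|P|$ is the weight. We draw a fresh $\phi$ for every query.

If $Y$ answers a zeroth-order query at $\phi$, then $3^{|P|}\langle P\rangle_\phi Y$ is unbiased for $x_P$, simultaneously for all $P\in\mathcal P$. Its second moment is at most $3^dE^2$. Averaging $T$ queries gives $\mathbb E\|\hat x-x\|^2=O(n^3/T)$, so $T=O(n^3/\epsilon)$ suffices.

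For first-order queries, fix $P\in\mathcal P$ and a single-qubit Pauli $Q$ that anticommutes with it. Query the derivative at $\theta=0$ for the ansatz $e^{-iQ\theta/2}|\phi\rangle$. The answer $Y$ has magnitude at most $d$. Its mean given $\phi$ is $\sum_Sx_S\langle iQS\rangle_\phi$, summed over the $S\in\mathcal P$ that anticommute with $Q$.

Up to sign, the operators $iQS$ are distinct Pauli strings, and $iQP$ has weight $|P|$. So $3^{|P|}\langle iQP\rangle_\phi Y$ is unbiased for $x_P$, with second moment at most $3^dd^2$. Using $N$ queries for each $P$ gives $\mathbb E\|\hat x-x\|^2=O(n/N)$. Taking $N=O(n/\epsilon)$ gives error at most $\epsilon$ with $O(n^2/\epsilon)$ queries in total. This proves part (c). ∎
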